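# Repeated Games against Unknown Automata: A Square-Root Law of Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a repeated game with finite action sets faces an unknown finite automaton, whose actions and hidden transitions may be random. He plays as he likes, except that he experiments according to a schedule fixed in advance. We ask how many experiments guarantee that his belief weakly merges with every automaton, whatever he does at the other stages. Up to logarithmic factors the answer is $\sqrt T$ experiments in $T$ stages. With $T^\eta$ suitably placed experiments, $1/2<\eta<1$, a single prior over automata makes the forecast error at stage $t$ almost surely of order at most $t^{1/2-\eta}$. Again up to logarithmic factors, no placement and no belief can guarantee less. Independent trembles are far less effective: nonincreasing tremble probabilities suffice if and only if they stay above every negative power of $t$ from some stage on. We apply these results to convergence to equilibrium.

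## 1. INTRODUCTION

Consider a player who knows only that his opponent uses a finite automaton. The automaton may randomize its actions and its transitions, and its state is never observed. Its probabilities are real numbers, so there is a continuum of types, and no belief can contain a grain of each one in the sense of Kalai and Lehrer (1993). Can the player still learn to predict his opponent?

Lehrer and Smorodinsky (1997) gave a sufficient condition for learning with large type spaces. A belief *accommodates* the truth if it gives weight to types whose predictions stay near the true ones, and if the remaining types are separated from the truth on a set of stages of positive density. Accommodation implies weak merging, that is, accurate short-run forecasts at all late stages. In their concluding section they ask how accommodation fares when players are confined to small sets of strategies, such as those with bounded recall. We take up the underlying question of learning for the set of all finite automata.

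In a game, whether two types are separated depends on what the learner does. We therefore require him to *experiment*, by choosing a uniformly random action with probability $\gamma_t$ at stage $t$. Otherwise his strategy is arbitrary, as it must be if the results are to cover every equilibrium of every game. Let $N$ be the expected number of experiments in the first $T$ stages. Our main result (Theorems A and B) is that, for $N=T^\eta$ with $1/2<\eta<1$, the best forecast error that can be guaranteed around stage $T$ is

$$\sqrt T/N$$

up to logarithmic factors. Some schedules with $O(\sqrt T\log^5T)$ experiments guarantee weak merging with every automaton. No schedule with $O(\sqrt{T/\log T})$ experiments does, even if the automaton is known up to one real parameter.

One might have expected an error of $1/\sqrt N$, so that any unbounded number of experiments would do. The experiments do determine the relevant parameters to within about $1/\sqrt N$. But between two experiments there are $T/N$ stages in which the automaton can keep a secret. Over such a stretch, a parameter error is magnified by the factor $\sqrt{T/N}$ in the inference about that secret. The product of the two quantities is $\sqrt T/N$.

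The efficient schedules place their experiments in bursts. Isolated trembles can be filtered out by the automaton. Theorem C shows that a nonincreasing schedule suffices exactly when $\gamma_t=t^{-o(1)}$, which requires $T^{1-o(1)}$ trembles.

Noguchi (2015) characterizes the sets of measures with which one belief can weakly merge, in terms of countable families of conditioning rules. That characterization does not say whether automata with hidden transitions form such a set. Wyeth et al. (2025) obtain grains of truth for countable classes of strategies. Nachbar (1997), Foster and Young (2001), and Norman (2022) study the conflict between prediction and optimization. Our negative results have a different source, since the opponent is a fixed finite machine.

The closest statistical work concerns an observer who takes no actions. Almost sure prediction of all ergodic processes is impossible (Bailey, 1976; Ryabko, 1988), although it is possible for subclasses (Morvai and Weiss, 2005). Han, Jiang, and Wu (2024) find the optimal expected prediction risk for stationary hidden Markov processes of a given size. Travers (2014) proves exponential loss of memory for such processes under a condition on their graph. Even-Dar, Kakade, and Mansour (2005) allow actions, but let the learning algorithm choose all of them, and evaluate it by its average payoff. To our knowledge, the amount of experimentation needed for merging has not been determined before.

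Section 2 presents the model. Section 3 states the merging theorems, which are proved in Section 4 with the help of five lemmata. Section 5 applies them to equilibrium play, and Section 6 lists what remains open. The lemmata are proved in the Appendix.

## 2. THE MODEL

### 2a. *Strategies and Beliefs*

A *learner* and an *opponent* choose actions simultaneously from finite sets $A$ and $B$, each with at least two elements. Monitoring is perfect. Let $Y=A\times B$. A history is a word $h$ over $Y$, and $|h|$ is its length. The realized history after $t$ stages is $h_t$.

For a behavior strategy $\sigma$ of the learner, $\sigma(h)$ is the product of the probabilities of his actions along $h$. We define $P(h)$ in the same way for a behavior strategy $P$ of the opponent. The probability of $h$ is then $\sigma(h)P(h)$. The continuation strategies after $h$ are $\sigma^h$ and $P^h$, so that $P(hv)=P(h)P^h(v)$.

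A *belief* is a behavior strategy $Q$ of the opponent. A prior $F$ over strategies induces the belief $Q(h)=\int P(h)\,dF(P)$, and $Q^h$ is then the Bayesian forecast after $h$.

### 2b. *Finite Automata*

An *automaton* $\theta$ consists of a finite set of states, an initial distribution $\pi$, a lottery over $B$ for each state, and a lottery over next states for each state and each $y\in Y$.

For $y=(a,b)$, let $M_y(s,s')$ be the probability that in state $s$ the automaton plays $b$ and moves to $s'$, when the learner plays $a$. Let $M_v$ be the product of these matrices along the word $v$. Started from a distribution $x$, the automaton plays the strategy

$$P_{\theta,x}(v)=xM_v\mathbf 1 .$$

We write $P_\theta=P_{\theta,\pi}$. If $P_{\theta,x}(w)>0$, then $P_{\theta,x}^w=P_{\theta,x^w}$, where $x^w=xM_w/P_{\theta,x}(w)$. Thus $P_\theta^h$ is the forecast of someone who knows the automaton but does not see its state.

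Two automata are *equivalent* if they play the same strategy. With $k$ states, the space spanned by all the vectors $M_v\mathbf 1$ is spanned by those with $|v|<k$, because the spans grow strictly with the length until they stabilize. Applying this to a disjoint union shows that automata with $k$ and $k'$ states are equivalent once they agree on all words of length at most $k+k'$ (see Paz, 1971).

### 2c. *Experiments*

DEFINITION 2.1. A *schedule* is a sequence $\gamma=(\gamma_t)$ in $[0,1]$. A *$\gamma$-strategy* is a strategy of the learner that, at every stage $t$ and after every history, gives each action probability at least $\gamma_t/|A|$. We put $N(T)=1+\sum_{t\le T}\gamma_t$.

A schedule with values in $\{0,1\}$ describes planned experiments. A nonincreasing schedule describes a trembling hand.

### 2d. *The Distance between Two Forecasts*

DEFINITION 2.2. For strategies $P,P'$ of the opponent, $d_l(P,P')=\max_{|v|\le l}|P(v)-P'(v)|$. For automata we write $d_l(\theta,\theta')=d_l(P_\theta,P_{\theta'})$.

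This distance compares the reactions to all plans of the learner, including plans that he will not follow.

## 3. WEAK MERGING WITH AUTOMATA

DEFINITION 3.1. A schedule $\gamma$ is *sufficient* if there is a belief $Q$ such that, for every automaton $\theta$ and every $\gamma$-strategy $\sigma$,

$$d_1(Q^{h_t},P_\theta^{h_t})\to0\qquad\text{almost surely under }(\sigma,P_\theta).$$

This convergence is weak merging (Kalai and Lehrer, 1994) of the believed distribution of play to the true one.

EXAMPLE 3.1. Suppose the initial state and the transitions are deterministic and known, as with a strategy of known bounded recall. The learner can then compute the state and forecast by the past frequencies of actions in that state. These frequencies converge to the truth in every state that is visited infinitely often. No experiments are needed. The difficulty below comes from hidden transitions.

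An *$L$-block* is a set of stages $\{s+1,\dots,s+L\}$. Its *weight* is $\gamma_{s+1}\cdots\gamma_{s+L}$, the probability that the learner experiments throughout it.

DEFINITION 3.2. Let $g:\mathbb N\to\mathbb N$ be nondecreasing, with $1\le g(t)=O(\sqrt t)$. A schedule has *gap* $g$ if, for every $L$,

$$\liminf_{t\to\infty}\ \sum_{s=t}^{t+g(t)-1}\gamma_{s+1}\cdots\gamma_{s+L}>0 .$$

In words, a run of experiments of any given length eventually has a chance, bounded away from zero, of starting within the next $g(t)$ stages.

THEOREM A. *Let $\gamma$ have gap $g$. There is a prior over finite automata, depending on $\gamma$, whose belief $Q$ gives positive probability to every history and has the following property. For every automaton $\theta$, every $\gamma$-strategy, and every $l$, almost surely*

$$d_l(Q^{h_t},P_\theta^{h_t})\le \frac{2\,g(t)\log^3t}{\sqrt t}\qquad\text{for all large }t .$$

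The automaton may have any number of states. We assume no positivity, irreducibility, or identifiability.

THEOREM B. *There are a constant $c>0$ and a family of automata $\theta_p$, $p\in[1/4,3/4]$, on a common set of states, with the following property. For every schedule $\gamma$ with $N(T)=o(T/\log T)$ there is a $\gamma$-strategy such that, for every belief $Q$ and Lebesgue almost every $p$, almost surely*

$$\max_{T/2\le t\le T}d_1(Q^{h_t},P_{\theta_p}^{h_t})\ \ge\ c\,\min\Big\{1,\ \frac{\sqrt T}{N(T)\sqrt{\log T}}\Big\}\qquad\text{for infinitely many }T.$$

COROLLARY (The Square-Root Law).

(i) *Some schedule with $N(T)=O(\sqrt T\log^5T)$ is sufficient. No schedule with $N(T)=O(\sqrt{T/\log T})$ is sufficient.*

(ii) *Let $1/2<\eta<1$. For some schedule with $N(T)=O(T^\eta)$, one prior guarantees an error $O(t^{1/2-\eta}\log^4t)$ almost surely. For every schedule with $N(T)=O(T^\eta)$ and every belief, some automaton and some $\gamma$-strategy almost surely produce errors of order at least $t^{1/2-\eta}/\sqrt{\log t}$ infinitely often.*

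*Proof.* The negative statements follow from Theorem B. For the positive ones, take $G(t)=\sqrt t/\log^4t$ in (i) and $G(t)=t^{1-\eta}\log t$ in (ii). Let $t_1$ be large and $t_{i+1}=t_i+\lceil G(t_i)\rceil$. Put $\gamma_t=1$ on the $\lceil\log t_i\rceil$ stages following each $t_i$, and $\gamma_t=0$ elsewhere. This schedule has a gap equal to $2\lceil G(t)\rceil$ for large $t$, and $N(T)=O(T\log T/G(T))$. Apply Theorem A. ∎

For a trembling hand the criterion is exact.

THEOREM C. *A nonincreasing schedule is sufficient if and only if $\log\gamma_t/\log t\to0$, where $\log0=-\infty$. When it is sufficient, one prior guarantees an error of at most $t^{-1/2+o(1)}$ almost surely.*

## 4. PROOFS OF THEOREMS A, B, AND C

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $t$.

### 4a. *The Upper Bound*

Fix a schedule with gap $g$. For every $L$ there is $c>0$ such that, for all large $t$ and all $n$ with $2(g(t)+L)\le n\le t/2$,

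$$\text{stages }t-n+1,\dots,t\text{ contain disjoint }L\text{-blocks of total weight at least }cn/g(t).\tag{1}$$

Indeed, the possible starting points of a block contain at least $n/(2g(t))$ disjoint runs of $g(t)$ consecutive integers. By Definition 3.2, each run carries weight bounded away from zero. One residue class modulo $L$ carries a fraction $1/L$ of the total.

For an automaton, let $U=|A|^{-1}\sum_yM_y$ be the transition matrix of its state against uniformly random play. Call the automaton *regular* if $U$ is irreducible and $\pi U=\pi$. Write $\theta[\tau]$ for the automaton that plays uniformly for $\tau$ stages and then starts $\theta$. We call $\tau$ the *delay*.

The parameters of an automaton are generally not determined by its strategy. The first lemma chooses representatives for which they are.

LEMMA 1. *There are compact sets $\Theta_1,\Theta_2,\dots$ of regular automata such that every regular automaton is equivalent to a member of one of them. The members of $\Theta_j$ have the same $k_j$ states, and their matrices have the same zero entries. For $\theta,\theta'\in\Theta_j$, the positive entries satisfy*

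$$\big|\log M_y(s,s')-\log M'_y(s,s')\big|\le C_j\,d_{2k_j}(\theta,\theta').$$

The second lemma takes the place of the separation property.

LEMMA 2. *For all $j,j'$ there are $c>0$ and $t_0$ such that, for $t\ge t_0$, $\theta\in\Theta_j$, $\theta'\in\Theta_{j'}$, delays $\tau,\tau'\le t/2$, and every $\gamma$-strategy $\sigma$,*

$$\sum_{|h|=t}\sigma(h)\sqrt{P_{\theta[\tau]}(h)P_{\theta'[\tau']}(h)}\ \le\ \exp\Big(-c\,d_{k_j+k_{j'}}(\theta,\theta')^2\,\frac t{g(t)}\Big).$$

The third says that experiments erase the effect of the initial state on forecasts, and that the play between experiments cannot restore it.

LEMMA 3. *For every automaton $\theta$ there is $L$ with the following property. Suppose $\sigma$ obeys a schedule under which the first $n$ stages contain disjoint $L$-blocks of total weight $W$. Then, for all distributions $x,x'$ and all $l$,*

$$\sum_{|w|=n}\sigma(w)\Big[P_{\theta,x}(w)\,P_{\theta,x'}(w)\,d_l(P_{\theta,x}^w,P_{\theta,x'}^w)\Big]^{1/2}\le\sqrt2\,e^{-W/2}.$$

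The fourth says that $n$ stages magnify a parameter error by only about $\sqrt n$.

LEMMA 4. *Let $\theta,\theta'$ have the same states and the same zero entries, and let the logarithms of their positive matrix entries differ by at most $\delta>0$. For every $x$, every $\sigma$, and every $r\ge2n\delta^2$, the probability under $(\sigma,P_{\theta',x})$ that*

$$\big|\log P_{\theta,x}(h_n)-\log P_{\theta',x}(h_n)\big|>r$$

*is at most $2\exp(-r^2/(4n\delta^2))$.*

*Proofs.* See Appendix.

*Proof of Theorem A.* Put $\varepsilon_t=g(t)\log^3t/\sqrt t$. Call a sequence *negligible* if it is at most $\exp(-c\log^2t)$ for some $c>0$ and all large $t$. Negligible sequences are summable. They remain negligible under addition, square roots, and multiplication by powers of $t$.

*Step 1: The prior.* Define the compact sets

$$\Theta_{j,m}=\{\theta\in\Theta_j:\ d_m(\theta,\theta')\ge1/m\ \text{ for all }\theta'\in\Theta_1\cup\dots\cup\Theta_{j-1}\}.$$

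Every regular automaton is equivalent to a member of some $\Theta_{j,m}$. To see this, take the least $j$ for which it has an equivalent in $\Theta_j$, and use the compactness of the earlier sets.

Enumerate by $i=1,2,\dots$ the triples $(j,m,\tau)$ with $\Theta_{j,m}\neq\emptyset$. *Class $i$* consists of the automata $\theta[\tau]$ with $\theta\in\Theta_{j,m}$, and we call $j$ its *index*.

If $j\ne j'$, no member of $\Theta_{j,m}$ is equivalent to a member of $\Theta_{j',m'}$. By compactness, $d_{k_j+k_{j'}}$ is bounded away from zero on such pairs. Since $t/g(t)\ge c\sqrt t$, Lemma 2 lets us choose integers $T_1<T_2<\cdots$ with two properties:

- $T_i$ is at least twice the delay of class $i$.
- If classes $i,i'$ have different indices and $t\ge\max(T_i,T_{i'})$, then the sum in Lemma 2 is at most $e^{-\log^2t}$, for all their members and all $\gamma$-strategies.

For each class $i=(j,m,\tau)$ and each $\nu\ge1$, choose a $2^{-\nu}$-net $E_{i,\nu}\subseteq\Theta_{j,m}$ in the maximum norm on the entries of $(\pi,M)$. We take its size to be bounded by a polynomial in $2^\nu$, which may depend on $i$. An *atom* $e=(i,\nu,\theta')$, with $\theta'\in E_{i,\nu}$, plays $P_e=P_{\theta'[\tau]}$. Put

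$$\beta_e=2^{-i-\nu}\,e^{-\log^2T_i}/|E_{i,\nu}| .$$

Then $\sum_e\beta_e\le1$. The prior gives $e$ a probability proportional to $\beta_e^2$. The use of weights with summable square roots follows Barron and Cover (1991) and Walker (2004). Since the delays are unbounded, $Q(h)>0$ for all $h$.

*Step 2: Atoms that disagree with the truth.* Fix $l$ and a $\gamma$-strategy $\sigma$. Suppose first that the true strategy is $P=P_{\theta[\tau]}$, where $\theta[\tau]$ belongs to a class $i_0$ with index $j$. Let

$$D_e=\{h\in Y^t:\ P(h)P_e(h)>0,\ \ d_l(P^h,P_e^h)>\varepsilon_t\},\qquad \alpha_e=\sum_{h\in D_e}\sigma(h)\sqrt{P(h)P_e(h)}\le1 .$$

We claim that

$$\sum_e\beta_e\alpha_e\ \text{ is negligible.}\tag{2}$$

We may assume $t\ge T_{i_0}$. We may also assume $\varepsilon_t<1$, since otherwise every $D_e$ is empty.

The classes with $T_i>t$ have total $\beta$-weight at most $e^{-\log^2t}$. In the remaining classes the delay is at most $t/2$. Among these, the atoms of index other than $j$ have $\alpha_e\le e^{-\log^2t}$. It remains to bound $\alpha_e$ uniformly when $P_e=P_{\theta'[\tau']}$, with $\theta'\in\Theta_j$ and $\tau'\le t/2$.

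If $d_{2k_j}(\theta,\theta')\ge\sqrt{g(t)/t}\,\log t$, Lemma 2 gives a negligible bound. Otherwise, by Lemma 1, the hypothesis of Lemma 4 holds with $\delta=C_j\sqrt{g(t)/t}\,\log t$. Set

$$n=g(t)\lceil\log^2t\rceil,\qquad r=\frac{\varepsilon_t}{4|B|^l}.$$

For large $t$ we have $n\le t/2$ and $(n+l)\delta^2\le C\varepsilon_t^2/\log^2t$. Hence $r\ge2(n+l)\delta^2$, and the bound in Lemma 4 is negligible for all lengths from $n$ to $n+l$.

Write $h=uw$ with $|w|=n$. After $u$, the two strategies continue as $P_{\theta,x}$ and $P_{\theta',x'}$ for some distributions $x,x'$. Since $\sum_u\sigma(u)\sqrt{P(u)P_e(u)}\le1$, it is enough to bound, uniformly in $u,x,x'$, the sum

$$\sum_w\sigma^u(w)\sqrt{P_{\theta,x}(w)P_{\theta',x'}(w)}\ \ \mathbf 1\{d_l(P_{\theta,x}^w,P_{\theta',x'}^w)>\varepsilon_t\}.\tag{3}$$

We pass through the intermediate strategy $P_{\theta,x'}$. Call a word *distorted* if the logarithms of its probabilities under $P_{\theta,x'}$ and $P_{\theta',x'}$ differ by more than $r$. Call $w$ *exceptional* if there is a word $v$, possibly empty, such that $|v|\le l$, $P_{\theta',x'}^w(v)>1/t$, and $wv$ is distorted.

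For each $v$, apply Lemma 4 to the strategy that follows $\sigma^u$ for $n$ stages and then plays the learner's actions in $v$. It follows that the exceptional words have negligible probability under $(\sigma^u,P_{\theta',x'})$. By the Cauchy–Schwarz inequality, their contribution to (3) is negligible.

Let $w$ be nonexceptional. Then $P_{\theta',x'}(w)\le2P_{\theta,x'}(w)$. Since $e^{-2r}\ge1-2r$, and $1/t\le2r$ for large $t$, we also have

$$P_{\theta,x'}^w(v)\ge P_{\theta',x'}^w(v)-2r\qquad(|v|\le l).$$

Both strategies sum to one over the words $v$ with a given sequence of learner's actions. Therefore

$$d_l(P_{\theta,x'}^w,P_{\theta',x'}^w)\le2r|B|^l=\varepsilon_t/2.$$

If such a word contributes to (3), then $d_l(P_{\theta,x}^w,P_{\theta,x'}^w)>\varepsilon_t/2$. By (1), Lemma 3 applies to the fixed automaton $\theta$ with $W\ge c\log^2t$. So these words contribute at most $C\varepsilon_t^{-1/2}e^{-c\log^2t}$. This proves (2).

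*Step 3: The posterior.* The positive entries of $(\pi,M)$ are bounded away from zero on $\Theta_j$. Take $\nu=\lceil\log_2t\rceil$. Some atom $e$ of class $i_0$ at level $\nu$ then satisfies

$$P_e(h)\ge(1-C/t)^{t+1}P(h)\ge cP(h)\qquad\text{for all }h\in Y^t,$$

and has $\beta_e\ge ct^{-K}$ for a constant $K$. Let $Z(h)$ be the posterior probability of the atoms $e$ with $h\in D_e$. Then

$$\sqrt{Z(h)}\le Ct^K\sum_e\beta_e\sqrt{P_e(h)/P(h)}\ \mathbf 1\{h\in D_e\}.$$

By (2), the expectation of $\sqrt{Z(h_t)}$ under $(\sigma,P)$ is negligible. Since $Q^h$ is the posterior average of the strategies $P_e^h$, we have $d_l(Q^h,P^h)\le\varepsilon_t+Z(h)$. Markov's inequality shows that

$$\text{the event }\ d_l(Q^{h_t},P^{h_t})>\varepsilon_t+1/t\ \text{ has negligible probability under }(\sigma,P).\tag{4}$$

*Step 4: An arbitrary automaton.* Let $\theta_0$ be any automaton, with $k$ states. Let $\Pr$ be the joint law of the play and the hidden states under $\sigma$ and $\theta_0$.

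From every state, some word of length at most $k$ leads with positive probability into a closed irreducible class of $U$. During a $k$-block of weight $\omega$, the conditional probability of reaching such a class is therefore at least $c\omega$. By (1), one is reached almost surely, and it is never left. So it suffices to prove the theorem on each event

$$G=\{\text{the state after stage }\tau\text{ lies in }R\},$$

where $\tau$ is an integer and $R$ is a closed irreducible class.

Restrict $\theta_0$ to $R$ and start it from the stationary distribution $\pi_R$ of $U$ on $R$. This gives a regular automaton. Let $P$ be its strategy with delay $\tau$. By Step 1, (4) applies to $P$.

For $h=uw$ with $|u|=\tau$ we have $P(h)=|B|^{-\tau}\pi_RM_w\mathbf 1$. As $\pi_R$ is positive on $R$,

$$\Pr(h\cap G)\le C\sigma(h)P(h).$$

Hence the event in (4), intersected with $G$, has negligible probability under $\Pr$. We also have $\Pr(h\cap G)\le\sigma(h)P_{\theta_0}(h)$, and so

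$$\Pr(h\cap G)\le C\sigma(h)\sqrt{P(h)P_{\theta_0}(h)}.$$

After stage $\tau$, both $P$ and $P_{\theta_0}$ continue as strategies of the form $P_{\theta_0,x}$. Apply Lemma 3 to $\theta_0$ on the last $n$ stages, as in Step 2. It shows that $G\cap\{d_l(P^{h_t},P_{\theta_0}^{h_t})>1/t\}$ has negligible probability.

By the Borel–Cantelli lemma, almost surely on $G$,

$$d_l(Q^{h_t},P_{\theta_0}^{h_t})\le\varepsilon_t+2/t\le2\varepsilon_t$$

for all large $t$. ∎

### 4b. *The Lower Bound*

Name two actions of each player $0$ and $1$. Fix an integer $\rho\ge0$ and $p\in[0,1]$.

The automaton $\theta_p$ divides time into *rounds* of $4\rho+3$ stages. In the first $4\rho+2$ stages of a round it plays $0$ and reads two bits. Each bit is the majority of $2\rho+1$ actions of the learner, where any action other than $1$ counts as $0$. The two bits name one of four commands.

The automaton holds two hidden bits: a *secret*, initially fair, and a *register*, initially $0$. It executes the command at the last stage of the round, as follows.

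- WRITE 0 or WRITE 1: play $0$. With probability $1/2$, replace the register by the indicated digit.
- TOSS: if the secret is $0$, play the register. If the secret is $1$, play $1$ with probability $p$ and $0$ otherwise. Then set the register to $0$.
- OPEN: play the secret. Then draw a new fair secret and set the register to $0$.

The register is the binary expansion device of Rabin (1963). Starting from $0$, writing the digits $z_1,\dots,z_\kappa$ makes it equal to $1$ with probability $\sum_iz_i2^{i-\kappa-1}$. The learner can thus program any multiple $q$ of $2^{-\kappa}$ in $[0,1)$. A toss then shows him either a $q$-coin or a $p$-coin, according to the secret.

We now describe his strategy. Fix successive disjoint intervals of rounds $I_1,I_2,\dots$, where $I_j$ has $n_j(\kappa_j+1)+2$ rounds.

In the first round of $I_j$ the learner intends OPEN. After this round, let $m_j$ be the number of past tosses whose secret has been shown to be $1$, and let $H_j$ be the number of them with outcome $1$. Let $q_j$ be the multiple of $2^{-\kappa_j}$ in $[0,1)$ nearest to $H_j/m_j$, with $q_j=0$ if $m_j=0$. He then intends to program $q_j$ and TOSS, repeating this $\max\{1,\min(m_j,n_j)\}$ times, and finally to OPEN. In all other rounds he intends WRITE 0.

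At stage $t$ an independent coin makes him experiment with probability $\gamma_t$, in which case his action is uniform. Otherwise he takes the intended action. This defines a $\gamma$-strategy.

Call a set of rounds *clean* if each of them contains at most $\rho$ experiments. In such rounds the intended commands are executed.

LEMMA 5. *Suppose that $n_j\to\infty$, that $2^{\kappa_j}$ is at least the number of rounds before $I_j$, and that each $I_j$ is clean with probability at least $1/2$. Let $\varphi$ map histories to $\{0,1\}$. Then, for almost every $p\in[1/4,3/4]$, almost surely the following holds for infinitely many $j$. At some stage of $I_j$, with preceding history $h$, the strategy $P_{\theta_p}^h$ gives the action $1-\varphi(h)$ probability at least*

$$\tfrac12+\tfrac25\min\{1,\sqrt{n_j/m_j}\}.$$

*Proof.* See Appendix.

Given a belief $Q$, let $\varphi(h)=1$ exactly when $Q^h$ gives the action $1$ probability greater than $1/2$. At the histories provided by Lemma 5,

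$$d_1(Q^h,P_{\theta_p}^h)\ge\tfrac25\min\{1,\sqrt{n_j/m_j}\}.\tag{5}$$

*Proof of Theorem B.* Take $\rho=0$. Choose large horizons $T_j$ with $T_{j-1}\le T_j^{1/4}$. Write $T=T_j$ and $N=N(T)$, and put

$$\kappa_j=\lceil\log_2T\rceil,\qquad n_j=\Big\lfloor\frac T{100N\log T}\Big\rfloor .$$

By assumption, $n_j\to\infty$. The stages in $(T/2,T]$ contain at least $T/7$ rounds, and $n_j(\kappa_j+1)+2\le T/(50N)$. So they contain $\lceil2N\rceil$ disjoint intervals of the required length. On one of these, $\sum\gamma_t\le1/2$. We take it as $I_j$. It is clean with probability at least $1/2$.

Let $X$ be the number of experiments up to stage $T$. Since $E\,2^X\le e^N$, the probability that $X>2N+T^{1/4}$ is at most $2^{-T^{1/4}}$. Between stage $T_{j-1}$ and $I_j$, every toss is caused by an experiment. Hence, almost surely, for all large $j$,

$$m_j\le T_{j-1}+X\le2N+2T^{1/4}.$$

If $N\ge T^{1/4}$, this gives $n_j/m_j\ge cT/(N^2\log T)$ with an absolute constant $c$. If $N<T^{1/4}$, it gives $n_j/m_j\ge1$ for large $j$. Now apply (5). ∎

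*Proof of Theorem C.* Suppose $\log\gamma_t/\log t\to0$. The function $\Gamma(t)=1+\log(1/\gamma_{3t})$ is nondecreasing and is $o(\log t)$. Put

$$g(t)=\Big\lceil\exp\sqrt{\Gamma(t)\log t}\,\Big\rceil=t^{o(1)}.$$

For each $L$ and all large $t$, the sum in Definition 3.2 is at least $g(t)e^{-L\Gamma(t)}\ge1$. So Theorem A applies.

Otherwise there is $\zeta>0$ with $\gamma_T\le T^{-\zeta}$ for infinitely many $T$. Choose $\rho$ with $\zeta(\rho+1)\ge2$, and a sparse sequence $T_j$ of such horizons. Let $I_j$ begin with the first round that starts after stage $T_j$. Put $n_j=T_j$ and $\kappa_j=\lceil\log_2T_j\rceil$.

Since $\gamma$ is nonincreasing, the probability that $I_j$ is not clean is at most

$$\big(n_j(\kappa_j+1)+2\big)\,2^{4\rho+3}\,T_j^{-2},$$

which is below $1/2$ if the $T_j$ are large. Also $m_j\le n_j$. By (5), for almost every $p$, any given belief almost surely errs by at least $2/5$ infinitely often. ∎

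## 5. GAMES WITH INCOMPLETE INFORMATION

Let the learner now stand for $n$ strategic players, so that $A=\prod_iA_i$. Player $i$ has a commonly known payoff function $u_i:A\times B\to[0,1]$ and a discount factor $\lambda_i<1$. Discounted payoffs are normalized to lie in $[0,1]$. The remaining player uses an unknown automaton.

DEFINITION 5.1. A profile $f=(f_1,\dots,f_n)$ is a *$(\gamma,\varepsilon)$-equilibrium against $P$* if each $f_i$ is a $\gamma$-strategy on $A_i$, and no player gains more than $\varepsilon$ by switching to another $\gamma$-strategy when the opponent plays $P$. After $t$ stages, the definition refers to the schedule $(\gamma_{t+s})_{s\ge1}$.

The joint strategy of the players obeys the schedule $(\gamma_t^n)$. For planned experiments this is $\gamma$ itself. For trembles, it satisfies the criterion of Theorem C whenever $\gamma$ does.

THEOREM D. *Suppose $(\gamma_t^n)$ has a gap $g(t)=o(\sqrt t/\log^3t)$, and let $Q$ be the belief that Theorem A provides for it. Let $f$ be any $(\gamma,0)$-equilibrium against $Q$. For every automaton $\theta$ and every $\varepsilon>0$, almost surely $f^{h_t}$ is a $(\gamma,\varepsilon)$-equilibrium against $P_\theta^{h_t}$ for all large $t$. At those stages, an unrestricted deviation gains player $i$ at most $\varepsilon+\sum_{s\ge1}\lambda_i^{s-1}\gamma_{t+s}$.*

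*Proof.* Every history $h$ that can occur has positive probability under $(f,Q)$. Hence $f^h$ is a $(\gamma,0)$-equilibrium against $Q^h$.

Under any profile, player $i$'s payoffs against $Q^h$ and against $P_\theta^h$ differ by at most

$$|Y|^l\,d_l(Q^h,P_\theta^h)+\lambda_i^l .$$

Choose $l$ with $\lambda_i^l<\varepsilon/4$ for all $i$. By Theorem A, this difference is eventually below $\varepsilon/2$, which proves the first statement.

Any strategy becomes a $\gamma$-strategy if its action at stage $t+s$ is replaced by a uniform one with probability $\gamma_{t+s}$. A first replacement at that stage changes the normalized payoff by at most $\lambda_i^{s-1}$. This proves the second statement. ∎

If the trembles vanish, play therefore approaches equilibrium of the unrestricted game in which the automaton is known. With the planned experiments of the Corollary, it does so along a set of stages of density one. The next example shows that some condition on experiments is needed even when the prior is correct.

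EXAMPLE 5.1. Let $\gamma$ be nonincreasing and not sufficient, for instance $\gamma\equiv0$. Draw $p$ uniformly from $[1/4,3/4]$, and let the opponent use the automaton $\theta_p$ from the proof of Theorem C.

Player 1 has a constant payoff and gives the commands described there. Player 2 chooses $0$ or $1$, and is paid $1$ when he matches the automaton's action and $0$ otherwise. Nobody reacts to him. Except when he trembles, he chooses the action $\varphi(h)$ that is more likely under the posterior. This is a $(\gamma,0)$-equilibrium against the correct belief.

By Lemma 5, almost surely there are infinitely many stages at which the true probability of the other action is at least $9/10$. At each of them, knowing $p$ would gain him at least $\frac45(1-\lambda_2)(1-\gamma_t)$. Since $\gamma_t\to0$, the conclusion of Theorem D fails.

## 6. CONCLUSION

Finite automata can be learned by a player with an arbitrary strategy if he experiments at about $\sqrt T$ suitably placed stages. With substantially fewer scheduled experiments, a one-parameter family can defeat every belief. Since accommodation implies weak merging, no belief then accommodates more than a null set of its members. Three questions remain.

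### 6.1. *The Logarithmic Factors*

The critical number of experiments lies between $\sqrt{T/\log T}$ and $\sqrt T\log^5T$. We have not determined the power of the logarithm.

### 6.2. *Adaptive Experiments*

Our schedules do not depend on the play. A learner who chooses when to experiment could interrupt the long tests of Section 4b, so Theorem B does not apply to him. We do not know how many experiments he needs.

### 6.3. *Other Priors*

The prior of Theorem A is constructed from the schedule. Accuracy along a set of stages of density one follows from much weaker conditions on a prior (Lehrer and Smorodinsky, 1996). It would be useful to know which familiar priors achieve accuracy at all late stages under sparse experimentation.

## APPENDIX

We first record an identity. For strategies $\sigma,P,P'$,

$$1-\sum_{|v|=L}\sigma(v)\sqrt{P(v)P'(v)}=\frac12\sum_{|v|=L}\sigma(v)\Big(\sqrt{P(v)}-\sqrt{P'(v)}\Big)^2 .$$

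Applied to continuation strategies, it shows that the sum on the left is nonincreasing in $L$.

Suppose the first $L$ stages form a block of weight $\omega$ in a schedule that $\sigma$ obeys. Then $\sigma(v)\ge\omega|A|^{-L}$ for $|v|\le L$. Using the identity at the length of a word that attains $d_L$, and then monotonicity, we get

$$\sum_{|v|=L}\sigma(v)\sqrt{P(v)P'(v)}\le1-\frac{\omega\,d_L(P,P')^2}{8|A|^L}.\tag{6}$$

*Proof of Lemma 1.* We use two facts about semialgebraic sets (van den Dries, 1998, Chapter 6, (1.2), and Chapter 7, (3.2)):

- A semialgebraic map has a semialgebraic right inverse on its image.
- The domain of a semialgebraic map can be partitioned into finitely many embedded $C^1$ manifolds, on each of which the map is $C^1$.

Fix $k$ and a pattern of zero entries for which $U$ is irreducible. The regular automata with this pattern, viewed as arrays $(\pi,M)$, form a semialgebraic set $X$. Besides the sign conditions, its defining conditions are that $M_{(a,b)}\mathbf 1$ does not depend on $a$, that $\sum_bM_{(a,b)}\mathbf 1=\mathbf 1$, that $\pi\mathbf 1=1$, and that $\pi U=\pi$.

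The map $\Psi(\theta)=(P_\theta(v))_{|v|\le2k}$ is polynomial. By Section 2b, automata with the same image are equivalent. Let $\psi:\Psi(X)\to X$ be a semialgebraic right inverse. On each of finitely many manifolds covering $\Psi(X)$, the map $\psi$ is $C^1$, hence locally Lipschitz. So $\Psi(X)$ is a countable union of compact sets $K$ on each of which $\psi$ is Lipschitz.

Each $\psi(K)$ is a compact subset of $X$, so its positive entries are bounded away from zero. Their logarithms are therefore Lipschitz with respect to $d_{2k}$. Enumerate the sets $\psi(K)$ over all $k$ and all patterns. ∎

*Proof of Lemma 2.* Let $\theta$ be regular. By the Perron–Frobenius theorem, $1$ is a simple root of the characteristic polynomial of $U$. Divide that polynomial by $z-1$ and normalize, to obtain $\chi_\theta$ with $\chi_\theta(1)=1$.

By the Cayley–Hamilton theorem, $\chi_\theta(U)(U-I)=0$. So every row of $\chi_\theta(U)$ is a multiple of $\pi$. The row sums are $1$, and hence $\chi_\theta(U)=\mathbf 1\pi$.

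Put $\chi=\chi_\theta\chi_{\theta'}=\sum_ic_iz^i$ and $k=k_j+k_{j'}$. Then $\chi(U)=\mathbf 1\pi$ and $\chi(U')=\mathbf 1\pi'$. The degree of $\chi$ is below $k$. Its coefficients are continuous in $(\theta,\theta')$, hence bounded on $\Theta_j\times\Theta_{j'}$.

Since $xU^iM_v\mathbf 1=|A|^{-i}\sum_{|u|=i}P_{\theta,x}(uv)$, we have for all distributions $x,x'$

$$P_\theta(v)-P_{\theta'}(v)=\sum_ic_i|A|^{-i}\sum_{|u|=i}\big(P_{\theta,x}(uv)-P_{\theta',x'}(uv)\big).$$

Consequently

$$d_{2k}(P_{\theta,x},P_{\theta',x'})\ge c\,d_k(\theta,\theta'),$$

with $c$ depending only on $j$ and $j'$.

After stage $\lceil t/2\rceil$, the two continuation strategies always have this form. By (6), a $2k$-block of weight $\omega$ multiplies the sum in the lemma by at most $1-c\,\omega\,d_k(\theta,\theta')^2$. The other stages do not increase it. Now use (1) with $n=\lfloor t/2\rfloor$. ∎

*Proof of Lemma 3.* The passage from qualitative to exponential convergence through a second exterior power is borrowed from the theory of random matrix products; see Benoist et al. (2019). Here we need a measure of size that no action of the learner can increase.

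We omit $\theta$ from the notation and let $k$ be its number of states. Let $V$ be the span of the vectors $M_v\mathbf 1$. For an antisymmetric $k\times k$ matrix $\xi$, put $\xi_w=M_w^\top\xi M_w$ and

$$\|\xi\|=\max\{|f^\top\xi f'|:\ f,f'\in V,\ \|f\|_\infty,\|f'\|_\infty\le1\}.$$

This is a seminorm. Since $M_wV\subseteq V$, the equality $\|\xi\|=0$ implies $\|\xi_w\|=0$.

For distributions $x,x'$, let $x\wedge x'=x^\top x'-x'^\top x$. Then

$$(x\wedge x')_w=P_x(w)P_{x'}(w)\ (x^w\wedge x'^w),$$

where the right side is $0$ if either probability vanishes. Moreover, for every $l$,

$$d_l(P_x,P_{x'})\le\|x\wedge x'\|\le\min\{2,\ C\,d_k(P_x,P_{x'})\}.\tag{7}$$

For the left inequality take $f=M_v\mathbf 1$ and $f'=\mathbf 1$. The bound $2$ is immediate. For the other bound, write

$$f^\top(x\wedge x')f'=\big((x-x')f\big)(x'f')-(x'f)\big((x-x')f'\big),$$

and recall that words shorter than $k$ span $V$.

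A *plan* is a finite tree in which, at each internal node, the learner chooses one action $a$ and the tree branches over all pairs $(a,b)$, $b\in B$. The one-node tree is allowed. Define

$$\Phi(\xi)=\sup_{\text{plans}}\ \sum_{\text{leaves }w}\|\xi_w\|^{1/2}.$$

The numbers $P_x(w)$ sum to one over the leaves of a plan. So $\Phi(x\wedge x')\le\sqrt2$, by (7) and the Cauchy–Schwarz inequality.

Let $e_s$ be the point mass at state $s$. By equivalence of norms in finite dimension, every $\xi$ can be written as

$$\xi=\xi_0+\sum_{s<s'}c_{ss'}\,e_s\wedge e_{s'},\qquad\|\xi_0\|=0,\quad|c_{ss'}|\le C\|\xi\|.\tag{8}$$

The square root is subadditive, so

$$\|\xi\|^{1/2}\le\Phi(\xi)\le C\|\xi\|^{1/2}.\tag{9}$$

Attaching plans to the branches of a one-stage plan gives $\sum_b\Phi(\xi_{(a,b)})\le\Phi(\xi)$ for every $a$. Hence, for every strategy $\sigma'$ and every $n$,

$$\sum_{|w|=n}\sigma'(w)\Phi(\xi_w)\le\Phi(\xi).\tag{10}$$

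Next we show that uniform play contracts $\Phi$. Fix states $s,s'$, and put

$$\alpha(w)=|A|^{-|w|}\sqrt{P_{e_s}(w)P_{e_{s'}}(w)},\qquad\Delta(w)=\|e_s^w\wedge e_{s'}^w\|.$$

The sums $S_n=\sum_{|w|=n}\alpha(w)$ are nonincreasing and lie in $[0,1]$. By (6) and (7),

$$\sum_{|w|=n}\alpha(w)\Delta(w)^2\le C(S_n-S_{n+k})\to0 .$$

Hölder's inequality gives

$$\sum_{|w|=n}|A|^{-n}\|(e_s\wedge e_{s'})_w\|^{1/2}=\sum_{|w|=n}\alpha(w)\Delta(w)^{1/2}\to0 .$$

By (8) and (9), there is therefore an $L$ such that, for all $\xi$,

$$\sum_{|w|=L}|A|^{-L}\Phi(\xi_w)\le\tfrac12\Phi(\xi).\tag{11}$$

Consider an $L$-block of weight $\omega$ that follows a history $h$. On words of length at most $L$ we can write

$$\sigma^h(v)=\omega|A|^{-|v|}+(1-\omega)\sigma'(v)$$

for some strategy $\sigma'$. Indeed, the difference $\sigma^h(v)-\omega|A|^{-|v|}$ is nonnegative and satisfies the linear consistency conditions of a strategy. By (10) and (11), the block multiplies $\sum_w\sigma(w)\Phi(\xi_w)$ by at most $1-\omega/2$. By (10), the other stages do not increase this sum.

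Starting from $\xi=x\wedge x'$, we obtain

$$\sum_{|w|=n}\sigma(w)\Phi(\xi_w)\le\sqrt2\,e^{-W/2}.$$

The left inequalities in (7) and (9) complete the proof. ∎

*Proof of Lemma 4.* Run $\theta'$ from $x$ against $\sigma$, with hidden states $s_0,\dots,s_n$ and action pairs $y_1,\dots,y_n$. Put

$$X_i=\log\frac{M_{y_i}(s_{i-1},s_i)}{M'_{y_i}(s_{i-1},s_i)},\qquad Z=e^{X_1+\dots+X_n}.$$

Summing over hidden paths gives $E(Z\mid h_n)=P_{\theta,x}(h_n)/P_{\theta',x}(h_n)$.

Let $E_i$ denote expectation given $s_0,\dots,s_{i-1}$ and $y_1,\dots,y_{i-1}$. Then $|X_i|\le\delta$ and $E_ie^{X_i}=1$. Hoeffding's (1963) lemma states that, for real $z$,

$$E_ie^{zX_i}\le\exp(zE_iX_i+z^2\delta^2/2).$$

The case $z=1$ gives $E_iX_i\ge-\delta^2/2$, and Jensen's inequality gives $E_iX_i\le0$. So for $|z|\ge1$ we have $E_ie^{zX_i}\le e^{z^2\delta^2}$, and hence $EZ^z\le e^{nz^2\delta^2}$.

For $|z|\ge1$ the function $Z\mapsto Z^z$ is convex, so the same bound holds for the $z$-th moment of $E(Z\mid h_n)$. Apply Markov's inequality with $z=\pm r/(2n\delta^2)$. ∎

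*Proof of Lemma 5.* Draw $p$ uniformly from $[0,1]$, and consider the joint law of $p$ and the play. The executed commands can be read from the history.

Whatever happened before $I_j$, with probability at least $1/4$ the interval is clean and its new secret is $1$. In that case $m_{j+1}>m_j$. Hence $m_j\to\infty$ almost surely. The tosses counted by $m_j$ are the first $m_j$ uses of the $p$-coin, so $H_j/m_j\to p$. In particular, $p$ is almost surely a function of the play.

Let $\mathcal G_j$ be generated by the history through the first round of $I_j$. Fix a large absolute constant $m_*$. Let $R_j\in\mathcal G_j$ be the event that OPEN was executed in this round, that $\min(m_j,n_j)\ge m_*$, and that $H_j/m_j\in[1/5,4/5]$. Infinitely many intervals are clean. So, when $p\in[1/4,3/4]$, the event $R_j$ almost surely occurs infinitely often.

Let $E_j$ be the event that the conclusion of the lemma holds for $j$. We show that

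$$\Pr(E_j\mid\mathcal G_j)\ge c>0\quad\text{on }R_j.\tag{12}$$

Condition on a history in $R_j$. Write $m,H,q$ for $m_j,H_j,q_j$, and put $n=\min(m,n_j)$. All earlier secrets have been shown, so the posterior density of $p$ is

$$(m+1)\binom mHp^H(1-p)^{m-H}.$$

We have $|q-H/m|\le2^{-\kappa_j}\le1/m$. Thus $|p-q|\le2/\sqrt m$ implies $|H-mp|\le3\sqrt m$. By Stirling's formula, the density at such $p$ is at least $c_1\sqrt m$, for an absolute constant $c_1>0$. Each of the intervals

$$J_1=\Big[q+\frac1{\sqrt m},\ q+\frac2{\sqrt m}\Big],\qquad J_0=\Big[q-\frac2{\sqrt m},\ q-\frac1{\sqrt m}\Big]$$

therefore has posterior probability at least $c_1$.

With probability at least $1/4$, and independently of $p$, the rest of $I_j$ is clean and the new secret is $0$. Condition on this event too. Let $h$ be the history just before the closing OPEN shows the secret. Then $h$ is independent of $p$, and the number $X$ of ones in the $n$ tosses is binomial with parameters $n$ and $q$.

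By the central limit theorem, $X\ge nq+3\sqrt n$ with probability at least an absolute constant $c_2>0$. So, with probability at least $c_1c_2/4$ given $\mathcal G_j$, the intended commands are executed and

$$X\ge nq+3\sqrt n,\qquad p\in J_{1-\varphi(h)}.\tag{13}$$

Under $\theta_p$, the log odds that the secret is $1$, given $h$, equal $\ell(p)$, where

$$\ell(z)=X\log\frac zq+(n-X)\log\frac{1-z}{1-q}.$$

We have $\ell(q)=0$. Under (13), for $|z-q|\le2/\sqrt m\le2/\sqrt n$,

$$\ell'(z)=\frac{X-nz}{z(1-z)}\ge4\sqrt n .$$

Thus $\ell\ge4\sqrt{n/m}$ on $J_1$, and $\ell\le-4\sqrt{n/m}$ on $J_0$. The automaton's next action is the secret. By concavity, $(1+e^{-4z})^{-1}\ge\frac12+\frac25z$ for $z\in[0,1]$. So (13) implies $E_j$, which proves (12).

Up to null sets, the events $E_j$ are determined by the play. By Lévy's zero–one law, for every $i$, the probability $\Pr(\bigcup_{j'\ge i}E_{j'}\mid\mathcal G_j)$ converges to the indicator of that union. By (12), the limit is $1$ almost surely on the event that $R_j$ occurs infinitely often. Hence $E_j$ almost surely occurs infinitely often when $p\in[1/4,3/4]$. Fubini's theorem gives the statement for almost every $p$. ∎
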